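# The Price of Multiscale Trees for Approximating Data and Functions in High Dimensions

Claude

*Autonomous unpublished manuscript*

***Abstract*—A multiscale tree encodes a point by following one path, instead of searching an optimal dictionary of $K$ points or planes. We determine how much larger the tree must be. For points, the answer is the curve $1/a+1/b=1$. If $1/a+1/b<1$ and $K$ is large, then for every distribution on the unit ball of $\mathbb R^D$, a bounded number of trees with $K^a$ nodes attains $b$ times the optimal $K$-means error, plus any fixed negative power of $K$. The trees are learned from $n$ samples in time $O(Dn\log K)$, with a further error $O(K^a/n)$, and no constant depends on an intrinsic dimension. If $1/a+1/b>1$, this is impossible, even when the number of trees, their depth and the VC dimension of their tests may be a small power of $K$. Under a restriction of the same kind, for planes of dimension $d$ between $\log K$ and a small power of $K$, the worst-case size needed for a fixed additive accuracy is $\exp(\Theta(\sqrt{d\log K}))$. This last lower bound holds on a smooth manifold, and also applies to regression on a single tree.**

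## I. Introduction

Let $x_1,\dots,x_n$ be independent samples from a probability measure $\rho$ on the closed unit ball $\mathbb B\subset\mathbb R^D$. The smallest error with which $K$ planes can represent $\rho$ is
$$\mathcal E_{K,d}(\rho):=\inf_S\int\operatorname{dist}^2(x,S)\,d\rho(x),$$
where $S$ ranges over unions of $K$ affine planes of dimension $d$. The case $\mathcal E_K:=\mathcal E_{K,0}$ is the $K$-means error. Minimizers are hard to compute, and encoding with one calls for a search among $K$ candidates.

Liao, Maggioni and Vigogna [1], building on [2], avoid both difficulties by fitting on the cells of a multiscale tree. Under regularity assumptions they obtain rates for approximation and regression, in time $Dn\log n$ times a factor exponential in the intrinsic dimension (see also [3], [4]). These results leave open how much is lost by using a tree. We ask this, for arbitrary $\rho$, in two problems: (I) **approximation by points**; (II) **approximation by planes, and regression**.

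For (I) we find the exact trade-off between size and error, and attain it with an algorithm that has no exponential factor (Theorems 1 and 2). For (II) we show that a tree with fast encoding may need a size superpolynomial in $K$ and $d$ (Theorem 3). For approximation by planes, the logarithm of this size is optimal up to a constant factor (Proposition 1).

Our tools come from near neighbor search and communication complexity, and are credited where they are used. Proofs are in Section IV.

## II. Multiscale Approximation by Points

The comparison between trees and exhaustive search goes back to tree-structured vector quantization [5]. Its classical analyses mostly concern particular sources, or high resolution in fixed dimension [6]. Random projection trees with $N$ cells have error $N^{-1/O(d)}$ on data of intrinsic dimension $d$ [7], and there is a similar result for regression [8].

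For arbitrary $\rho$, the best route we know is to solve $K$-means and then store the centers in the near neighbor structure of [9]. With query time $DK^{o(1)}$ and a factor $b$ in squared distance, this uses space $K^{a+o(1)}$ with $a=(b/(b-1))^2$. We obtain every exponent $a>b/(b-1)$, without solving $K$-means.

### A. Trees and forests

Fix a class $\mathcal H$ of subsets of $\mathbb R^D$, Borel-parametrized by a Euclidean parameter. A **tree** is a finite binary tree whose internal nodes ask whether $x\in H$, for some $H\in\mathcal H$. The **cell** of a node is the set of points that reach it. Each leaf carries a point or, in Section III, a plane.

A **forest** sends $x$ down each of its trees and keeps the closest point or plane found. Its MSE is the $\rho$-average of the resulting squared distance. Its **size** is its total number of nodes. It has **cost** $B$ if the number of trees, their depths and the VC dimension of $\mathcal H$ are all at most $B$.

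The class $\mathcal H$ is fixed before $\rho$, and everything else may depend on $\rho$. The model is broad: tests computed with $k$ stored real numbers and $k$ arithmetic operations and comparisons form a class of VC dimension polynomial in $k$ [10]. A node with several children is a chain of questions "is $x$ sent to child $i$?", which at most doubles the size.

### B. Learning a forest

Fix $\zeta\in(0,1)$, $p\ge1$ and an integer budget $N$. Put
$$\epsilon:=\zeta/40,\qquad \eta:=\epsilon^2/8,\qquad h:=\lceil(1+p/\eta)\log N\rceil+1 .$$
The integers $m$ and $T$ below depend only on $\zeta$ and $p$.

Each node has a center $c$ and a radius $r$, and the root has $c=0$, $r=1$. A node stays closed until it has stored $m$ sample points $z_1,\dots,z_m$, its **pivots**. It then opens, as follows. Draw independently a number $r'$ uniform in $[(1-2\eta)r,(1-\eta)r]$ and standard Gaussian vectors $g_1,\dots,g_m$. Set $c^0:=c$ and $c^i:=c+\epsilon(z_i-c)$. An open node routes $x$ in one of two ways.

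(i) **Ball step.** If $\|x-c^i\|\le r'$ for some $i\ge0$, take the least such $i$ and go to a child with center $c^i$ and radius $r'$.

(ii) **Cone step.** Otherwise go to one of $m$ further children, the one indexed by $\arg\max_i\langle g_i,x-c\rangle$. It keeps the center $c$ and the radius $r$.

A point of $\mathbb B$ that reaches a node is therefore within distance $r$ of its center.

> **Algorithm 1** Multiscale forest
>
> **Input:** data $x_1,\dots,x_n$, budget $N$. **Output:** a forest.
>
> 1. Start with the single codeword $0$. Form $T$ batches of $\lfloor n/T\rfloor$ samples, and run steps 2–4 on each in turn.
> 2. Accept each $x$ in the batch with probability $e(x)^2$, where $e(x)\le1$ is its error under the current forest. Retain at most the first $N$ accepted points.
> 3. Start a new tree with a closed root. Route each retained point to the first closed node on its path, and store it there unless that node has depth $h$. Open a node when it has $m$ pivots.
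> 4. Add the tree to the forest. Each leaf carries its center.

**Theorem 1:** Let $\zeta\in(0,1)$ and $p\ge1$. There are $m,T,C$, depending only on $\zeta$ and $p$, with the following property. For all $D,n\ge1$, all $N\ge C$ and every $\rho$ on $\mathbb B$, Algorithm 1 returns at most $C$ trees, of total size at most $CN$ and depth at most $C\log N$. For every $K<N^{1-\zeta}$,
$$\mathbb E\,\mathrm{MSE}\le\frac{\mathcal E_K(\rho)}{1-\zeta-\log K/\log N}+C\Big(\frac Nn+N^{-p}\Big).\tag{1}$$

**Computational complexity.** Training takes $O(Dn\log N)$ operations and encoding takes $O(D\log N)$. The tests are balls and polyhedral cones with fewer than $m$ facets, so the cost is $O(D+\log N)$. The constants depend only on $\zeta$ and $p$, but they are large: our $m$ is exponential in a power of $1/\zeta$.

*Example:* suppose that $\mathcal E_K(\rho)\lesssim K^{-2/d}$ with $d\ge1$, as for a $d$-dimensional set. For $\zeta<1/2$ and $p=2$, (1) gives the error $O(N^{-2(1-2\zeta)/d}+N/n)$. The algorithm does not know $d$, and its running time does not depend on it. Since its leaves carry points, it does not give the higher-order rates of [1] for smooth sets.

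Alternating between recentering and random cones is the principle of data-dependent hashing [11], [9]. Our count of the cells occupied by a cluster is in the spirit of [12], and step 2 is the sampling rule of $k$-means++ [13]. The difference from near neighbor search is that the tree never sees the $K$ centers with which it competes.

### C. Optimality

Let $a,b\ge1$ satisfy $1/a+1/b<1$. Apply Theorem 1 with $N=\lceil K^{a'}\rceil$ for $a'$ slightly below $a$, with $\zeta$ small and $n$ large. For large $K$, every $\rho$ then has a forest of size at most $K^a$ and cost $O(D+\log K)$ with $\mathrm{MSE}\le b\,\mathcal E_K(\rho)+K^{-p}$. The boundary of this region cannot be moved.

**Theorem 2:** Let $a,b\ge1$ satisfy $1/a+1/b>1$. There are $\kappa,c_0>0$ such that the following holds for all large $K$, with $D=\lceil\log^2K\rceil$. For every class $\mathcal H$ of VC dimension at most $K^\kappa$, there is a measure $\rho$ on the unit sphere for which every forest of cost $K^\kappa$ and size at most $K^a$, with points at its leaves, has
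$$\mathrm{MSE}\ge b\,\mathcal E_K(\rho)+c_0 .$$

The measure consists of $K$ random points perturbed by high-dimensional noise, and on it these forests do essentially no better than the codeword $0$.

This measure and the use of hypercontractivity are standard in near neighbor lower bounds [14], [9]. To our knowledge, sharp exponents were known there only in restricted models: one or two memory probes, partitions independent of the data [9], or hash functions with a description shorter than the data set [15]. Bounds for adaptive decision trees, such as those following from [16], leave the constant in the exponent unspecified. In Theorem 2 every node may be tailored to $\rho$, and the forest may be much larger than a description of $\rho$.

## III. Multiscale Approximation by Planes, and Regression

For points, a polynomial increase in size pays for the tree structure. For planes it does not, even without noise.

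**Theorem 3:** Let $K$ be even and large, $\log K\le d\le K^{1/500}$ and $D=d^5$. Let $\mathcal H$ have VC dimension at most $K^{1/40}$, and put $N:=\exp(\frac14\sqrt{d\log K})$. There are a manifold $\mathcal M$ and a function $f:\mathcal M\to\{-1,1\}$ as follows. The manifold is the union of the unit spheres of $K$ linear subspaces of dimension $d$, the spheres are at mutual distance at least $1$, and $f$ is constant on each. If $\rho$ is the normalized volume measure on $\mathcal M$, then, as $K\to\infty$:

(a) $\mathcal E_{K,d}(\rho)=0$, but every forest of cost $K^{1/40}$ and size at most $N$, with planes of dimension at most $d^2$ at its leaves, has $\mathrm{MSE}\ge1-o(1)$.

(b) The nearest neighbor rule learns $f$ from $\lceil K\log K\rceil$ noiseless samples with expected squared error at most $4K^{-1/4}$. But if $\widehat f$ is a polynomial of degree at most two on each leaf of one tree of cost $K^{1/40}$ and size at most $N$, then $\|\widehat f-f\|^2_{L^2(\rho)}\ge1-o(1)$.

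*Example:* for $d\approx\log^3K$ the required size is about $K^{(\log K)/4}$. For $K\approx e^{d/100}$ it is about $K^{5/2}$. In the second case, a tree that competes with $K$ planes must pay a factor exponential in $d$, in either cost or size.

By (b), a regression tree of cost $K^{1/40}$ with a training point in every leaf needs about $N/2$ samples or more to do appreciably better than the zero function. This is compatible with [1], whose constants depend on $d$ and on the geometry.

The exponent in (a) has the right order. The next bound adapts an idea from Raz's protocol for the vector-in-subspace problem [17]; see also [18].

**Proposition 1:** Let $d<D$, $\delta\in(0,1)$ and $\Lambda:=\log(12K/\delta)$. Every $\rho$ on $\mathbb B$ has a tree with half-space tests, planes of dimension $d+1$ at its leaves, depth $O(\sqrt{d\Lambda}/\delta+\Lambda/\delta^2)$, and $\mathrm{MSE}\le\mathcal E_{K,d}(\rho)+\delta$.

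For fixed $\delta$ and $d\ge\log K$, its size is $\exp(O(\sqrt{d\log K}))$. We do not determine the constant in this exponent.

## IV. Proofs

### A. Proof of Theorem 1

In this subsection $C$ denotes constants depending only on $\zeta$ and $p$, and $N\ge3$.

**Lemma 1:** Let $m$ be large in terms of $\epsilon$, and put $I(u):=\arg\max_i\langle g_i,u\rangle$. Let $u,w$ be unit vectors with $\langle u,w\rangle=\alpha$.

(a) If $\alpha\le\epsilon$, then $\mathbb P\{I(u)=I(w)\}\le3m^{-1+3\epsilon}$.

(b) Let $R$ be the rank of $I(u)$ when the indices are sorted by decreasing $\langle g_i,w\rangle$. If $\alpha\ge0$, then $\mathbb E\log_mR\le1-\alpha^2+5\epsilon$.

*Proof:* Let $\lambda^2:=(2-\epsilon)\log m$. For large $m$, a standard normal exceeds $\lambda$ with probability at least $(\log m)/m$. So the maximum of $m$ independent ones is below $\lambda$ with probability at most $1/m$.

(a) If both maxima are at least $\lambda$ and the indices agree, then $\langle g_i,u+w\rangle\ge2\lambda$ for some $i$. This has probability at most $me^{-\lambda^2/(1+\epsilon)}\le m^{-1+3\epsilon}$.

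(b) We have $\langle g_{I(u)},w\rangle=\alpha\max_i\langle g_i,u\rangle+\sqrt{1-\alpha^2}\,Z$ with $Z$ standard normal. This is at least $(\alpha-\epsilon)\lambda$, except with probability $1/m+e^{-\epsilon^2\lambda^2/2}$. In that case $R$ is at most the number of $i$ with $\langle g_i,w\rangle\ge(\alpha-\epsilon)\lambda$. That number has mean at most
$$me^{-(\alpha-\epsilon)_+^2\lambda^2/2}\le m^{1-\alpha^2+3\epsilon}.$$
By Markov's inequality, $R\le m^{1-\alpha^2+4\epsilon}$ with probability at least $1-\epsilon$ when $m$ is large. Finally, $R\le m$ always. ∎

Fix $m\ge3$ so that Lemma 1 holds, $2+2\log m\le m^\epsilon$, and $4m^{-\epsilon}(3+p/\eta)\le\epsilon$. The last condition gives
$$(1+4m^{-\epsilon})^h\le N^\epsilon.\tag{2}$$

**Lemma 2:** There is $\beta=\beta(\zeta,p)\in(0,\epsilon]$ with the following property. Let $b>1$, and let $S\subset\mathbb B$ have $K\le N^{1-1/b-20\epsilon}$ points. Put $\delta(x):=\max\{\operatorname{dist}(x,S),N^{-p}\}$. Grow a tree as in step 3 from $k\ge0$ independent samples of a probability measure $\nu$ on $\mathbb B$. Let $\phi_k$ be the probability that an independent $X\sim\nu$ ends at a leaf of radius greater than $\sqrt b\,\delta(X)$. Then
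$$\phi_k\le CN^{-\beta}+\frac{CN^{1-\epsilon}}{k+1}.$$

*Proof:* **1. The limit tree.** Feed the tree an infinite stream of samples. The points of an i.i.d. stream that follow the first $m$ are independent of those $m$, and the ones falling in a given set of positive mass again form an i.i.d. stream. By induction, given the tests at its ancestors, a node $v$ of positive mass and depth less than $h$ receives independent pivots from $\nu_v$, the conditional law on its cell. Open the nodes of mass zero and depth less than $h$ with all pivots at their center. Steps 2–4 concern this limit tree.

**2. A small subtree.** Put
$$\ell:=\lfloor\log_mN\rfloor,\qquad W:=N^{1/b+7\epsilon},\qquad Q:=N^{\epsilon\eta/\log(2m+2)}.$$
The *type* of a step is the index $i$ for a ball step, and "cone" otherwise. Each open node assigns a type to every point of $\mathbb R^D$, whether or not the point is in its cell.

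Let $s\in S$, and let $\tau\in[N^{-p},2]$ be a power of two. Rank the cone children of each node by decreasing $\langle g_i,s-c\rangle$, breaking ties by index. Call a node *coarse* if its radius is at least $Q\tau$, and *fine* otherwise. A node is *admissible* for $(s,\tau)$ if the path to it satisfies three conditions:

- every step starts from a node of radius greater than $\tau/2$;
- there are at most $\ell$ cone steps, and the product of their ranks is at most $W$;
- every step from a coarse node has the type that this node assigns to $s$.

Admissibility depends only on the tests at the ancestors, and is inherited by them.

An admissible node is determined by its depth, its sequence of ranks, and the sequence of types of its steps from fine nodes. After padding with ones to length $\ell$, the number of rank sequences is at most
$$\sum_{1\le R_1,\dots,R_\ell\le m}\frac W{R_1\cdots R_\ell}\le W(1+\log m)^\ell .$$
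A ball step multiplies the radius by at most $1-\eta$, so at most $\ell':=\lceil\eta^{-1}\log(2Q)\rceil$ ball steps start from fine nodes. After padding, there are at most $\binom{\ell+\ell'}{\ell'}(m+1)^{\ell'}\le2^\ell(2m+2)^{\ell'}$ type sequences.

By our choices, $(2+2\log m)^\ell\le N^\epsilon$ and $(2m+2)^{\ell'}\le CN^\epsilon$. There are $O(\log N)$ depths and $O(\log N)$ values of $\tau$. Hence the set $\mathcal T^*$ of nodes admissible for some $(s,\tau)$ always satisfies
$$\#\mathcal T^*\le CKN^{1/b+10\epsilon}\le CN^{1-10\epsilon}.\tag{3}$$

**3. Most paths stay in $\mathcal T^*$.** Fix $x\in\mathbb B$. Let $s$ be a nearest point of $S$, and choose $\tau$ with $\tau/2<\delta(x)\le\tau$. Follow $x$ until it reaches a node of radius at most $\sqrt b\,\delta(x)$, which we call success, or until it has made $\ell$ cone steps. Call the final node $v(x)$. Fewer than $1+(p/\eta)\log N$ ball steps occur, so the depth limit $h$ does not interfere. The first admissibility condition holds automatically.

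At a node of radius $r$, the points $x$ and $s$ receive different types only if $r'$ lies between $\|x-c^i\|$ and $\|s-c^i\|$ for some $i$. This has conditional probability at most $(m+1)\tau/(\eta r)$. The sum of $\tau/r$ over the coarse nodes from which the path steps is at most $(\ell+1/\eta)/Q$, because the ball steps contribute a geometric series. So the third condition fails with probability at most $C(\log N)/Q$.

Whether a step is a cone step is decided by the pivots and $r'$, independently of that node's Gaussian vectors. At a cone step, $\|x-c\|>(1-2\eta)\sqrt b\,\|x-s\|$. The angle between $x-c$ and $s-c$ is therefore acute, with squared sine at most $1/b+\epsilon<1$.

By Lemma 1(b), the successive values of $\log_m(\text{rank})$ lie in $[0,1]$ and have conditional means at most $1/b+6\epsilon$. Set them to zero after the path stops. By the Azuma–Hoeffding inequality, the second condition fails with probability at most $e^{-2\epsilon^2\ell}$.

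**4. Most paths succeed.** Consider a node $v$ of positive mass on the path of $x$. Only points of the shell $\Sigma:=\{y:(1-2\eta)r<\|y-c\|\le r\}$ can make a cone step from $v$. Suppose that $x\in\Sigma$. Let $G$ be the set of $y\in\Sigma$ for which the angle between $y-c$ and $x-c$ has cosine at least $\epsilon$. If a pivot $z_i$ lies in $G$, then
$$\|x-c^i\|^2\le r^2\big(1-2\epsilon^2(1-2\eta)^2+\epsilon^2\big)\le r^2(1-\epsilon^2/2)\le(1-2\eta)^2r^2,$$
so $x$ makes a ball step.

Put $\pi:=\nu_v(G)$ and apply Lemma 1(a) to the points of $\Sigma\setminus G$. The child $v^+$ to which $x$ is sent satisfies
$$\mathbb E\big[\nu_v(v^+)\mathbf 1_{\text{cone step}}\big]\le\pi(1-\pi)^m+3m^{-1+3\epsilon}\le4m^{-1+3\epsilon}.$$
Now multiply the mass of the current cell by $m^{1-4\epsilon}$ for every cone step made so far. At each step the expectation of this product grows by a factor of at most $1+4m^{-\epsilon}$. By (2) and Markov's inequality,
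$$\mathbb P\{x\text{ does not succeed and }\nu(v(x))>mN^{-1+6\epsilon}\}\le N^{-\epsilon}.$$
By (3), the cells of $\mathcal T^*$ of mass at most $mN^{-1+6\epsilon}$ have total mass at most $CN^{-\epsilon}$. Integrate over $x$ and use step 3. For a suitable $\beta$, with probability at least $1-CN^{-\beta}$ the point $X$ succeeds and $v(X)\in\mathcal T^*$.

**5. Finite samples.** Let $\psi_k$ be the probability that, after $k$ samples, the leaf of $X$ lies in $\mathcal T^*$ and has depth less than $h$. Suppose that $X$ succeeds in the limit tree with $v(X)\in\mathcal T^*$, but its current leaf has too large a radius. That leaf is then a proper ancestor of $v(X)$. Hence $\phi_k\le CN^{-\beta}+\psi_k$.

The event defining $\psi_k$ depends only on $X$ and the current tree. So $\psi_k$ is also the probability that sample $k+1$ is stored in $\mathcal T^*$. A node stores at most $m$ samples, so (3) gives $\sum_{k\ge0}\psi_k\le CN^{1-\epsilon}$. Since $\phi_k$ is nonincreasing, averaging over $0,\dots,k$ proves the lemma. ∎

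*Proof of Theorem 1:* Let $S\subset\mathbb B$ attain $\mathcal E_K(\rho)$, and define $b$ by $1/b=1-\zeta/2-\log K/\log N$. Then $1<b<2/\zeta$, and Lemma 2 applies.

Condition on the forest before a given batch. Let $e$ be its error function and $u:=\int e^2d\rho$, which we may assume positive. The accepted points are independent samples of $\nu:=e^2\rho/u$. Their number $Z$ is binomial and independent of their values, and $\mathbb E(Z+1)^{-1}\le T/(nu)$.

The new squared error is at most $b\,\delta(x)^2$ where the new leaf has radius at most $\sqrt b\,\delta(x)$, and at most $e(x)^2$ elsewhere. Its expected integral is therefore at most
$$b\,\mathcal E_K+bN^{-2p}+u\,\mathbb E\phi_{\min(Z,N)}\le b\,\mathcal E_K+bN^{-2p}+CN^{-\beta}u+CTN/n .$$
For large $N$ the coefficient of $u$ is at most $N^{-\beta/2}\le\zeta/2$. Initially $u\le1$, so after $T:=\lceil2p/\beta\rceil$ batches
$$\mathbb E\,\mathrm{MSE}\le\frac{b\,\mathcal E_K}{1-\zeta/2}+C\Big(\frac Nn+N^{-p}\Big).$$
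Since $(1-\zeta/2)/b\ge1/b-\zeta/2$, this gives (1).

An open node consumes $m$ points and creates $2m+1$ children, and its test takes $O(mD)$ operations. The bounds on size and time follow. ∎

### B. Small trees cannot distinguish a random mixture from its mean

We use three published results.

(F1) A class of VC dimension $B$ has, for every probability measure $P$ and $t\in(0,1]$, a $t$-net in $L^1(P)$ with at most $e(B+1)(2e/t)^B$ elements [19].

(F2) Let $\mathcal G$ be a class of $[0,1]$-valued functions, and let $\widehat{\mathbb E}$ denote the mean over $K$ independent samples. Suppose that $\mathcal N$ bounds the empirical $L^1$ covering numbers of $\mathcal G$ at precision $\sigma t/5$, where $\sigma>0$ and $t\in(0,1)$. With probability at least $1-4\mathcal Ne^{-3t^2\sigma K/40}$, every $G\in\mathcal G$ satisfies $\widehat{\mathbb E}G-\mathbb EG\le t(\sigma+\widehat{\mathbb E}G+\mathbb EG)$ [20, Theorem 11.6].

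(F3) The noise operator $T_\alpha$ on the discrete cube satisfies $\|T_\alpha\varphi\|_{1+t}\le\|\varphi\|_{1+\alpha^2t}$ for $t>0$. Two standard Gaussian vectors with correlation $\alpha\in[-1,1]$ both lie in a set of Gaussian measure $q$ with probability at most $q^{2/(1+|\alpha|)}$ [21, Chapters 9–11].

In this subsection $C$ and $C'$ are absolute constants. Let $\mu$ be a random probability measure on $\mathbb R^D$, determined by a Euclidean random parameter, and let $\gamma:=\mathbb E\mu$. Let $\rho$ be the average of independent copies $\mu_1,\dots,\mu_K$.

**Lemma 3:** Let $B\ge\log K$ be a sufficiently large integer with $L:=KB^{-9}\ge1$, and let $\mathcal H$ have VC dimension at most $B$. Suppose that
$$\mathbb E\big(\mu(A)-L\gamma(A)\big)_+\le B^{-4}\gamma(A)\quad\text{for all Borel }A\text{ with }\gamma(A)\ge B^{-4}/N.\tag{4}$$
Then the following holds with probability at least $1-1/B$. For every tree of depth at most $B$ and size at most $N$, and every union $U$ of its leaf cells,
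$$\rho(U)\le(1+3/B)\gamma(U)+B^{-2}.\tag{5}$$

*Proof:* There are too many trees for a union bound, so we use uniformity over single cells only. We may assume that $N\le2^{B+1}$. Put $\tau:=B^{-4}/N$. Consider the functions
$$\mu\mapsto\min\{(\mu(A)-\theta)_+/\theta',\,1\},\qquad\theta\in[0,L],\quad\theta'\in[\tau,2L],$$
where $A$ is an intersection of at most $B$ sets from $\mathcal H$ or their complements. The empirical $L^1$ distance between two such functions is at most
$$\big(\rho(A\triangle\tilde A)+|\theta-\tilde\theta|+|\theta'-\tilde\theta'|\big)/\tau .$$
Since $K$ and $1/\tau$ are at most $e^{CB}$, (F1) gives a net at precision $1/K$ with at most $e^{CB^3}$ elements.

Apply (F2) with $t=1/B$ and $\sigma=C'B^5/K$, where $C'$ is large. With probability at least $1-1/B$, for all $A,\theta,\theta'$,
$$\frac1K\sum_j\min\{(\mu_j(A)-\theta)_+,\theta'\}\le(1+3/B)\,\mathbb E(\mu(A)-\theta)_++\sigma\theta'.\tag{6}$$

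Now take any tree as in the statement, with cells $A_v$, and put $\theta_v:=L\max\{\gamma(A_v),\tau\}$. Cells of equal depth are disjoint, so $\sum_v\theta_v\le L(B+2)$. Call $v$ *heavy for $j$* if $\mu_j(A_v)>2\theta_v$. The root is never heavy. So, for each $j$, the set $U$ is covered by cells of two kinds.

- Leaves $v$ of $U$ that are not heavy. For these, $\mu_j(A_v)=\min\{\mu_j(A_v),2\theta_v\}$.
- Heavy nodes $v$ whose parent $v'$ is not heavy. For these, $2\theta_v<\mu_j(A_v)\le2\theta_{v'}$, so $\mu_j(A_v)\le2\min\{(\mu_j(A_v)-\theta_v)_+,\theta_{v'}\}$.

Sum the first bound over all leaves of $U$ and the second over all nodes other than the root. Averaging over $j$ and applying (6) gives
$$\rho(U)\le(1+3/B)\gamma(U)+4\sum_v\mathbb E(\mu(A_v)-\theta_v)_++6\sigma L(B+2).$$
Each expectation is at most $B^{-4}\gamma(A_v)+\tau$. This follows from (4) if $\gamma(A_v)\ge\tau$, and from $\mathbb E\mu(A_v)=\gamma(A_v)$ otherwise. The last two terms are thus $O(B^{-3})$, which proves (5). ∎

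**Consequence for forests.** Suppose now that both $(D+1)^2$ and the VC dimension of $\mathcal H$ are at most $B/3$, and that (4) holds with $3N$ in place of $N$. Add to $\mathcal H$ all sets $\{P>0\}$ with $P$ a polynomial of degree at most two. The enlarged class has VC dimension at most $B$. So, on the event of Lemma 3, (5) holds for every tree of cost $B/3$ and size at most $N$, even after each leaf is split once more by a quadratic test.

Suppose also that $\gamma$ is uniform on the unit sphere or on $\{\pm D^{-1/2}\}^D$. Then $\gamma\{|\langle x,w\rangle|\ge t\}\le2e^{-Dt^2/2}$ for unit $w$. Let $F$ be an affine plane of dimension at most $k$, and let $\xi\in(0,1)$. A unit vector with $\operatorname{dist}^2(x,F)\le1-\xi$ has squared projection at least $\xi$ on the linear span of $F$. A union bound over an orthonormal basis of this span shows that such vectors have $\gamma$-measure at most $2(k+1)e^{-\xi D/(2k+2)}$.

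Split each leaf by this test, with $F$ its own plane, and sum (5) over the trees. Every forest of cost $B/3$ and size at most $N$, with planes of dimension at most $k$, then satisfies
$$\mathrm{MSE}\ge(1-\xi)\Big(1-\frac1B-4(k+1)Ne^{-\xi D/(2k+2)}\Big).\tag{7}$$

### C. Proof of Theorem 2

Choose $\alpha\in(0,1)$ with $1-1/b<\alpha^2<1/a$. Then choose $t\in(0,1)$ with $(1+t)(a+t)\alpha^2\le1-2t$. Put $\kappa:=t^2/10$, $B:=\lceil3K^\kappa\rceil$ and $N:=K^a$.

Let $\omega$ be uniform on $\{\pm D^{-1/2}\}^D$. Let $\mu$ be the law obtained by flipping each coordinate of $\omega$ independently with probability $(1-\alpha)/2$. Then $\gamma$ is uniform on the cube. The centers $\alpha\omega_1,\dots,\alpha\omega_K$ show that $\mathcal E_K(\rho)\le1-\alpha^2$.

We have $\mu(A)=T_\alpha\mathbf 1_A(\omega)$, so (F3) gives $\mathbb E\mu(A)^{1+t}\le\gamma(A)^{(1+t)(1-\alpha^2t)}$. Since $(y-\theta)_+\le y^{1+t}\theta^{-t}$,
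$$\mathbb E\big(\mu(A)-L\gamma(A)\big)_+\le\gamma(A)\,\big(L\,\gamma(A)^{(1+t)\alpha^2}\big)^{-t}.$$
For large $K$ we have $L\ge K^{1-t}$, and $\gamma(A)\ge B^{-4}/(3N)$ implies $\gamma(A)\ge K^{-a-t}$. The last factor is then at most $K^{-t^2}\le B^{-4}$. So (4) holds with $3N$.

Apply (7) with $k=0$ and $\xi=(\log K)^{-1/2}$. With positive probability, every forest in question has $\mathrm{MSE}\ge1-o(1)$. Since $b(1-\alpha^2)<1$, the theorem follows. ∎

### D. Proof of Theorem 3

Let $\mu$ be uniform on the unit sphere of a uniformly random subspace $V$ of dimension $d$, so that $\gamma$ is uniform on the unit sphere of $\mathbb R^D$. We bound the second moment of $\mu(A)$. The use of hypercontractivity for sampling by random subspaces goes back to [22].

Write $V$ as the range of a standard Gaussian $D\times d$ matrix $\Gamma$. Let $z,z'$ be independent uniform unit vectors in $\mathbb R^d$, and let $\tilde A$ be the cone over $A$, which has Gaussian measure $\gamma(A)$. Given $V$, the direction of $\Gamma z$ has law $\mu$. Given $z$ and $z'$, the vectors $\Gamma z$ and $\Gamma z'$ are standard Gaussian with correlation $\langle z,z'\rangle$.

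Put $\lambda:=\log(1/\gamma(A))$. Jensen's inequality, (F3) and the bound $\mathbb Ee^{y\langle z,z'\rangle}\le e^{y^2/(2d)}$ give
$$\mathbb E\mu(A)^2\le\mathbb P\{\Gamma z,\Gamma z'\in\tilde A\}\le\gamma(A)^2\,\mathbb Ee^{2\lambda|\langle z,z'\rangle|}\le2\gamma(A)^2e^{2\lambda^2/d}.$$

Take $B:=\lceil3K^{1/40}\rceil$, and let $\rho_+,\rho_-$ be independent averages of $K/2$ copies of $\mu$ each. For large $K$ we have $(D+1)^2\le B/3$ and $L=(K/2)B^{-9}\ge K^{3/4}$. If $\gamma(A)\ge B^{-4}/(3N)$, then
$$\lambda\le\log N+\tfrac14\log K\le\tfrac12\sqrt{d\log K}.$$
Since $(y-\theta)_+\le y^2/\theta$, it follows that
$$\mathbb E\big(\mu(A)-L\gamma(A)\big)_+\le2K^{-1/4}\gamma(A)\le B^{-4}\gamma(A).$$
So (5) and (7) hold for both $\rho_+$ and $\rho_-$ with probability $1-o(1)$.

Choose uniformly random orthonormal bases of the $K$ subspaces. Except with probability $2K^2d^2e^{-9d/2}=o(1)$, all inner products between vectors of different bases are at most $3/d^2$ in absolute value. Points on different spheres then have inner product at most $3/d$, so they are at distance at least $1$. Fix a realization with all these properties. Put $\rho:=(\rho_++\rho_-)/2$, and $f:=\pm1$ on the support of $\rho_\pm$.

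(a) The $K$ subspaces contain $\mathcal M$, so $\mathcal E_{K,d}(\rho)=0$. Apply (7) to $\rho_+$ and $\rho_-$ with $k=d^2$ and $\xi=1/d$. Since $N\le e^{d/4}$, the right side is $1-o(1)$.

(b) Fix $x\in\mathcal M$. For large $d$, a sample lies on the sphere of $x$ and has inner product greater than $3/d$ with $x$ with probability at least $1/(4K)$. One such sample makes the nearest neighbor label correct. The rule therefore errs with probability at most $K^{-1/4}$, and each error has square $4$.

For the lower bound, apply (5) to $\{\widehat f>y\}$ under $\rho_+$, and to its complement under $\rho_-$. For every $y$,
$$\rho_+\{\widehat f>y\}-\rho_-\{\widehat f>y\}\le3/B+2/B^2 .$$
Let $\bar f$ be $\widehat f$ truncated to $[-1,1]$. Integrating over $y\in(-1,1)$ gives $\int\bar f\,d(\rho_+-\rho_-)\le o(1)$. Hence
$$\|\widehat f-f\|^2_{L^2(\rho)}\ge\|\bar f-f\|^2_{L^2(\rho)}\ge1-\int\bar f\,d(\rho_+-\rho_-)\ge1-o(1).\qquad∎$$

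### E. Proof of Proposition 1

Take $K$ planes whose error is within $\delta/4$ of $\mathcal E_{K,d}(\rho)$. Enlarge them to linear subspaces of dimension $d+1$, with orthogonal projections $P_1,\dots,P_K$.

Let $g_1,\dots,g_q$ be independent standard Gaussian vectors. Every node at level $i$ asks for the sign of $\langle g_i,x\rangle$. The leaf of $x$ then determines
$$y:=q^{-1/2}\sum_i\operatorname{sign}\langle g_i,x\rangle\,g_i ,$$
and we give this leaf a subspace that maximizes $\|P_jy\|$.

Fix $x\ne0$ and put $u:=x/\|x\|$. Separating the components along $u$ shows that $y$ has the law of $\lambda u+g$. Here $g$ is standard Gaussian and $\lambda=q^{-1/2}\sum_i|\xi_i|-\langle g,u\rangle$, with independent standard normals $\xi_i$.

Let $q$ be at least a large multiple of $\Lambda$. By the Gaussian and chi-square tail bounds, with probability at least $1-6Ke^{-\Lambda}=1-\delta/2$ we have $\lambda\ge\sqrt q/2$ and, for all $j$,
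$$|\langle P_ju,g\rangle|\le\sqrt{2\Lambda},\qquad\big|\|P_jg\|^2-(d+1)\big|\le2\sqrt{(d+1)\Lambda}+2\Lambda .$$
Expand $\|P_jy\|^2=\lambda^2\|P_ju\|^2+2\lambda\langle P_ju,g\rangle+\|P_jg\|^2$. The selected subspace then maximizes $\|P_ju\|^2$ up to an error
$$O\Big(\sqrt{\Lambda/q}+\big(\sqrt{d\Lambda}+\Lambda\big)/q\Big).$$
This is at most $\delta/4$ for some $q=O(\sqrt{d\Lambda}/\delta+\Lambda/\delta^2)$.

The squared distance from $x$ to the selected subspace thus exceeds the smallest one by at most $3\delta/4$ in expectation. Integrating over $x$, some choice of $g_1,\dots,g_q$ has $\mathrm{MSE}\le\mathcal E_{K,d}(\rho)+\delta$. ∎
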